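# Learning Gated Recurrent Units in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gated recurrent units (GRUs) are a standard model for sequences, but provable parameter recovery for gated networks has been confined to feed-forward pieces such as mixtures of experts. We give an algorithm that recovers every weight and bias of a GRU from a single trajectory of Gaussian inputs and noisy scalar outputs. The hidden state is never observed, and no stability or mixing is assumed. For non-degenerate networks with bounded weights, the time and sample complexity are polynomial in the width, the input dimension, the noise level and the inverse accuracy. The main tool is an explicit reweighting of the samples that turns a sigmoid gate exactly into a binary one. It lets a passive observer open and close individual gates.

## 1 Introduction

LSTMs and GRUs (Hochreiter and Schmidhuber, 1997; Cho et al., 2014) use multiplicative gates to decide what to remember. Makkuva et al. (2020) pointed out that it was unknown whether the parameters of these networks can be learned. They observed that a GRU with idealized binary gates is a hierarchical mixture of experts (MoE). They then designed losses that learn one feed-forward MoE layer, and left the recurrent case open.

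**Question 1.** *Can the parameters of a GRU be recovered efficiently from its inputs and outputs?*

A GRU with $k$ units maps a state $h\in[-1,1]^k$ and an input $x\in\mathbb R^d$ to the new state

$$
\begin{aligned}
\Phi(h,x)&=(1-z)\odot h+z\odot\tanh\big(U_hx+W_h(r\odot h)+b_h\big),\\
z&=\sigma(U_zx+W_zh+b_z),\qquad r=\sigma(U_rx+W_rh+b_r).
\end{aligned}\tag{1}
$$

Here $z$ is the update gate, $r$ is the reset gate, and the $\tanh$ term is the candidate. The learner sees $x_t$ and $y_t=c^\top h_t+\xi_t$, where $h_t=\Phi(h_{t-1},x_t)$ and $\xi_t$ is noise.

The label $y_t$ comes from a network whose depth grows with $t$. Each gate is shifted by a hidden state whose law is unknown and need not settle down. The reset gates also couple all the units, so the usual moment tensors do not split into one term per unit. This suggests a more specific question.

**Question 2.** *Is there a transformation of the data that isolates one gate, whatever the law of the hidden state?*

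We answer both questions affirmatively.

- **Polynomial-time learning of a GRU.** We recover all the parameters of (1), and the readout $c$, from one trajectory (Theorem 1). Independent sequences of any length at least two, labeled only at the end, also suffice. To our knowledge this is the first such guarantee for a gated recurrent network.
- **Soft gates become binary gates.** An average of complex exponential weights replaces a sigmoid by a threshold, with no error (Theorem 3). As a result, hidden states and preactivations can be used as though they were labels.
- **Separation of coupled units.** We determine all the second-order linear relations that the output satisfies, and show that moments of bounded order detect them (Theorem 5).

**Related work.** Guarantees for learning MoE include Makkuva et al. (2019, 2020), Liao and Kyrillidis (2025) and Candocia et al. (2026). None of these models has a recurrent state. The closest recovery result for recurrent networks is by Sedghi and Anandkumar (2016), who treat ungated networks with polynomial activations under rank and spectral norm conditions. Oymak (2018), Sattar and Oymak (2020) and Foster et al. (2020) learn nonlinear dynamics from one trajectory, but they observe the state. Allen-Zhu and Li (2019) and Wang et al. (2021) prove prediction guarantees for ungated networks in the kernel regime. Albertini and Sontag (1993) prove identifiability of ungated recurrent networks, with no complexity bound.

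Several of our tools have earlier sources. Derivatives of a network are estimated from score functions in Janzamin et al. (2015), and complex exponential weights appear in Goyal et al. (2014). Inverting the logistic kernel by imaginary translations is classical (Hirschman and Widder, 1955), and Stefanski (1989) uses imaginary perturbations to undo Gaussian noise. Fornasier et al. (2021) identify shallow networks from spans of Hessians. Lemma 4 is a quantitative use of the center of Harrison (1975); see Chandra et al. (2024) for robust decompositions of this kind.

**Notation.** We write $\sigma(t)=1/(1+e^{-t})$, $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\mathrm i=\sqrt{-1}$. The product $u\cdot v$ is bilinear, also for complex vectors. $\mathrm{Sym}(E)$ is the space of symmetric matrices with range in $E$. Given the scale parameter $K\ge2$ below, $C$ denotes a positive number at most $K^{O(1)}$, and $\Lambda$ a positive number at most $\exp(K^{O(1)})$. Both depend only on $K$ and may change between occurrences.

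**Overview.** Section 2 states the model and the main results. Section 3 develops the algorithm, and Section 4 discusses its limits. The appendices contain the proofs.

## 2 GRU with a hidden state

The data arrive in *episodes*. An episode starts from a state $h^\circ\in[-1,1]^k$, which may depend arbitrarily on the past. Fresh independent inputs $x',x\sim\mathcal N(0,I_d)$ and noise $\xi\sim\mathcal N(0,\nu^2)$ are drawn, and

$$h=\Phi(h^\circ,x'),\qquad y=c^\top\Phi(h,x)+\xi .$$

The learner sees only $(x',x,y)$. A trajectory of length $2n$ supplies $n$ episodes. So do the last two steps of $n$ separate sequences.

Let $k\ge2$, $K\ge2$ and $0<\theta\le1$. We make three assumptions.

1. Each of the $3k$ rows of $U_z,U_h,U_r$ has norm at most $K$, and lies at distance at least $1/K$ from the span of the others. In particular $d\ge3k$.
2. $\theta\le|c_i|\le1$ and $|(W_h)_{ij}|\ge\theta$ for all $i,j$.
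3. The rows of $W_z,W_h,W_r$ have $\ell_1$ norm at most $K$, and all biases lie in $[-K,K]$.

No orthogonality is required. The lower bounds in Assumption 2 hold with high probability, for an inverse polynomial $\theta$, after an inverse polynomial Gaussian perturbation of the weights. The constant $K$ is arbitrary, so $\Phi$ need not be a contraction.

Permuting the units, or replacing $h_i$ by $-h_i$ and changing the signs of the corresponding weights, does not change the outputs. We call networks related in this way *equivalent*. Time is counted in real arithmetic, with exponentials and Gaussian random numbers at unit cost.

**Theorem 1 (Learning a GRU).** *Suppose Assumptions 1–3 hold. Let $\varepsilon,\delta\in(0,1)$ and $N=d(1+\nu)/(\theta\delta)$. There is an algorithm that, given $k,K,\theta,\nu,\varepsilon,\delta$, uses*

$$(N/\varepsilon)^{K^{O(1)}}$$

*episodes and time. With probability at least $1-\delta$, it returns $U_z,U_h,U_r,W_z,W_h,W_r,b_z,b_h,b_r$ and $c$ to entrywise error $\varepsilon$, up to equivalence.*

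Assumption 3 prevents the gates from saturating at any state. It is enough to prevent this at the states that occur.

**Theorem 2 (Larger recurrent weights).** *Theorem 1 remains true if Assumption 3 is replaced by the following.*

3′. *The rows of $W_z,W_h,W_r$ have $\ell_1$ norm at most $e^K$. For every starting state that can occur, each preactivation in the two steps of the episode is a $K$-Lipschitz function of $(x',x)$ with mean in $[-K,K]$.*

**Remark 1.** Theorem 2 gives quasi-polynomial time at the usual random scaling. Take $d\ge4k$, independent $\mathcal N(0,1/d)$ input weights and $\mathcal N(0,1/k)$ recurrent weights, uniform $c_i\in[-1,1]$, zero biases, and $h^\circ=0$. The operator norms are $O(1)$ with high probability, which gives the Lipschitz bounds. Each nonzero mean is the inner product of a recurrent row with an independent vector in $[-1,1]^k$. So $K=O(\log k)$ and $\theta=k^{-3}$ are valid with probability $1-o(1)$ as $k\to\infty$.

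**Remark 2.** Exponential dependence on $K$ is unavoidable. Take $k=2$, $\nu=1$, $h_0=0$, $W_z=0$, unit input rows, and update biases $-K$. Then $\|h_{t,i}\|_2=O(te^{-K})$. The first $n$ observations are therefore within relative entropy $O(n^3e^{-2K})$ of data whose labels are pure noise.

## 3 Transformation design for GRU

We work under Assumptions 1, 2 and 3′. Fix any law $\mu$ on the permitted starting states. Let $h^\circ\sim\mu$, and let $X=(x',x)$ be an independent standard Gaussian vector. In the end, $\mu$ will be the empirical law of the starting states in the data.

Since $\tanh t=2\sigma(2t)-1$, we double $U_h,W_h,b_h$ and $K$, and regard the candidates as gates too. Write $W=W_h$, and let $u_i^z,u_i^h,u_i^r$ be the input rows. The noiseless label is

$$Y=\sum_{i}c_i\big[h_i+\sigma(A_i)\,(2\sigma(B_i)-1-h_i)\big],\tag{2}$$

where

$$A=U_zx+W_zh+b_z,\quad R=U_rx+W_rh+b_r,\quad B_i=u_i^h\cdot x+b_{h,i}+\sum_jW_{ij}h_j\sigma(R_j).\tag{3}$$

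The preactivations of the first step are denoted $A',B',R'$.

Let $S$ be the span of the input rows, and let $v_i^z,v_i^h,v_i^r\in S$ be the dual basis. These vectors have norms in $[1/K,K]$. Translating $x$ by $tv_i^z$ adds $t$ to $A_i$ and changes no other preactivation. The vector $v_i^h$ does the same for $B_i$. A vector $v\in\mathbb R^d$ acts on $X$ as $(0,v)$ unless we write $(v,0)$.

### 3.1 Transformations for a single gate

For a square-integrable function $F$ of $(h^\circ,X)$, define the entire function

$$\overline F(w)=\mathbb E\big[F\,e^{w\cdot X-w\cdot w/2}\big],\qquad w\in\mathbb C^{2d}.$$

For real $w$ this is $\mathbb E F(X+w)$. Our algorithm uses the data only to estimate values of $\overline Y$. An estimate of $\overline Y(w)$ to precision $\eta$ is charged a *cost* of $e^{|w|^2}/\eta$, and an arithmetic operation costs one.

**Definition.** A quantity is *computable* if it can be found to any accuracy $\varepsilon$ at cost $(N/\varepsilon)^C$. For a subspace, this refers to its orthogonal projector. A function $F$ is *moderate* if $|F|\le(N(1+|X|))^C$. It is *accessible* if it is moderate and $\overline F(w)$ can be found to accuracy $\varepsilon$ at cost $(Ne^{|w|^2}/\varepsilon)^C$, for every $w$.

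Thus $Y$ is accessible, and any other accessible function is as useful as an observed label. For real $v$, put

$$H_vf(w)=\frac1{2\pi}\int_{-\pi}^{\pi}f(w+\mathrm itv)\,dt .$$

**Theorem 3 (Soft gates become binary).** *Suppose $Z$ is square-integrable, and $Z(X+tv)=Z(X)$ and $T(X+tv)=T(X)+t$ for all real $t$. Then*

$$H_v\,\overline{Z\sigma(T)}=\overline{Z\,\mathbf 1\{T>0\}} .$$

**Intuition behind the theorem.** For $s<0$ we have $\sigma(s)=e^s-e^{2s}+\cdots$, and for $s>0$ we have $\sigma(s)=1-e^{-s}+\cdots$. Averaging over an imaginary period leaves only the constant term. With Gaussian inputs, an imaginary translation amounts to a bounded reweighting of the samples.

A real translation by $L$ costs $e^{CL^2}$. It closes a sigmoid gate only up to error about $e^{-L}$, but it closes a binary gate up to error $e^{-L^2/C}$. This gain is what makes the next result polynomial.

**Theorem 4 (Opening, closing and reading a gate).** *Let $T$ or $-T$ be a preactivation. Let $v$ be computable, with $|v|\le C$ and $T(X+tv)=T(X)+t$. Suppose that*

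$$F=Z_0+Z_1\sigma(T)+Z_2\sigma'(T)$$

*is accessible, where the $Z_m$ are moderate and invariant along $v$. Then $Z_0$ and $Z_1$ are accessible. If $Z_2=0$, then $Z_1T$ is accessible too.*

Since $\sigma'=\sigma-\sigma^2$, this covers every quadratic polynomial in $\sigma(T)$. Its values with the gate closed and open are $Z_0$ and $Z_0+Z_1$.

### 3.2 Finding the gates

To apply Theorem 4 we need the dual vectors. Let $V_i=\operatorname{span}(v_i^z,v_i^h)$.

**Theorem 5 (Separating the units).** *With probability at least $1-\delta/4$, the planes $V_1,\dots,V_k$ are computable up to order.*

*Proof sketch.* By (2), $\partial_v\partial_{\tilde v}Y=0$ when $v\in V_i$, $\tilde v\in V_j$ and $i\ne j$. We show that these relations span all the homogeneous second-order relations on $S$. Every other second-order operator leaves a visible trace in the moments of order $K^{O(1)}$. The relations therefore form a computable kernel, from which linear algebra extracts the planes.

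**Theorem 6 (Update and candidate directions).** *Given $V_i$, the vector $v_i^z$ is computable, and $v_i^h$ is computable up to sign.*

*Proof sketch.* Differences of $\overline Y$ along the two correct imaginary periods have Gaussian tails on $V_i$. Differences along wrong directions do not. A grid search in bounded dimension finds the directions, and the first zero of an oscillating function gives each length.

### 3.3 Recovering the weights

The algorithm now removes one gate at a time.

1. It applies Theorem 4 to the update gate and the candidate of unit $i$. This gives $c_i$ and makes $h_i$, $A_i$ and $B_i$ accessible.
2. It locates the reset gates inside $B_i$. This gives the candidate weights and makes $h_jR_j$ accessible.
3. It sets $h_j=\pm1$ by operating the gates of the preceding step. This gives the reset weights.

The recurrent weights are read off by translating $x'$ along $v_j^h$, which moves $h_j$ and no other coordinate of $h$. Every step is valid for every $\mu$, so no mixing is needed. Appendix D gives the details.

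## 4 Discussion

We have shown that recurrence, gating and a hidden state together do not prevent efficient parameter recovery. The algorithm is a method of moments, and we have not optimized its exponent. We prove nothing about gradient descent.

Three extensions remain open. The first is networks with $d<3k$. The second is sparse $W_h$. Some condition on $W_h$ is necessary, since a zero column makes a reset gate invisible, but our entrywise bound may be more than is needed. The third is the LSTM, whose output has a further nonlinearity outside the gates.

## Appendix A. Basic estimates

**The transform.** For real $p,q$, a change of variables gives

$$\overline F(p+\mathrm iq)=e^{|q|^2/2}\,\mathbb E\big[F(X+p)e^{\mathrm iq\cdot X}\big].\tag{4}$$

The transform commutes with real translations and with derivatives. By Cauchy–Schwarz, $|\overline F(w)|\le\|F\|_2e^{|w|^2/2}$.

Let $\|F\|_{\le D}^2=\sum_{m\le D}\|\nabla^m\overline F(0)\|_{\mathrm F}^2/m!$. This is the squared norm of the Hermite expansion of $\mathbb E[F\mid X]$ up to degree $D$, so it is at most $\|F\|_2^2$. The definition, and Cauchy–Schwarz applied to the Taylor series, give

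$$\|\partial_vF\|_{\le D-1}\le\sqrt D\,|v|\,\|F\|_{\le D},\qquad |\overline F(w)|\le e^{|w|^2/2}\|F\|_{\le D}+2^{-D/2}\|F\|_2\quad\text{if }D\ge6|w|^2.\tag{5}$$

**Preactivations.** A $K$-Lipschitz function $T$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(T-\mathbb ET)}\le e^{s^2K^2/2}$. Hence every preactivation satisfies

$$\mathbb P\big(|T(X+p)|>K+K|p|+t\big)\le2e^{-t^2/(2K^2)},\tag{6}$$

even conditionally on $h^\circ$. For $|p|\le C$ it follows that $\mathbb Ee^{4|T(X+p)|}\le\Lambda$. It also follows that any fixed number of preactivations lie in $[-C,C]$ with probability at least $1/2$.

**Moving one coordinate of the state.** Translating $x'$ along $v_j^z$ or $v_j^h$ changes only the $j$th coordinate of $h$. By (6),

$$\kappa_j:=\overline{h_j}\big((v_j^h,0)\big)-\overline{h_j}(0)=2\,\mathbb E\big[\sigma(A_j')(\sigma(B_j'+1)-\sigma(B_j'))\big]\ge1/\Lambda.\tag{7}$$

Also $0\le1-h_j\le2e^{-A_j'}+2e^{-B_j'}$. So there is $M_0\le C$ such that $p_j=(M_0(v_j^z+v_j^h),0)$ satisfies

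$$\|1-h_j(X+p_j)\|_2\le e^{-K^2}/4\quad\text{conditionally on every }h^\circ.\tag{8}$$

**Accuracy.** Cauchy's estimates show that the transform of a moderate function is $(Ne^{|w|^2})^C$-Lipschitz near $w$. Integrals and derivatives of order at most $C$ can therefore be evaluated by quadrature within the allowed cost. Accessibility is preserved by:

- linear combinations of at most $N^C$ terms, with computable coefficients of size at most $N^C$;
- computable real translations of length at most $C$;
- moderate derivatives along computable vectors of length at most $C$.

Affine functions of $X$ with such coefficients are accessible. Under Assumption 3′ the biases are at most $\Lambda$, and all the functions to which we apply these rules are moderate.

We use the following form of the Davis–Kahan theorem. Suppose the nonzero eigenvalues of a positive semidefinite matrix are at least $\gamma$. Then an approximation within $\eta<\gamma/4$ in operator norm determines the projector onto its range within $O(\eta/\gamma)$.

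The algorithm has a fixed number of nested steps. Each uses earlier results only through transforms, matrices with gaps at least $N^{-C}$, arithmetic with divisors at least $N^{-C}$, and comparisons with inverse polynomial margins. We therefore describe each step with exact inputs. The accuracies are chosen backwards from the last step. Each step is run once at the finest accuracy required, which also fixes its choices of order and sign.

**Lemma 1 (Sampling).** *Let $L\ge1$ and $\eta\in(0,1)$. Take $n=(Ne^{L^2}/\eta)^{O(1)}$ episodes, and let $\mu$ be the empirical law of their starting states. With probability at least $1-\delta/2$, simultaneously for all $|w|\le L$, one can find $\overline Y(w)$ within $\eta$ in time $O(nd)$.*

*Proof.* Let $J_t=y_te^{w\cdot X_t-w\cdot w/2}$. Condition on the past and on the starting state of episode $t$. The conditional means of the $J_t$ average to exactly $\overline Y(w)$. Their conditional second moments are at most $m=(k^2+\nu^2)e^{L^2}$.

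Replace $J_t$ by zero when $|J_t|>3m/\eta$. This changes each conditional mean by at most $\eta/3$. By Azuma's inequality, the average of the truncated variables is within $\eta/3$ of the average of their conditional means, except with probability $4\exp(-\Omega(n\eta^4/m^2))$.

For every $\mu$, the function $\overline Y$ is $ke^{(L+1)^2/2}$-Lipschitz on the ball. So we may round $w$ to a fixed grid whose log-cardinality is $O(d\log(Ne^{L^2}/\eta))$. A union bound finishes the proof. ∎

## Appendix B. Proofs of Section 3.1

### B.1 Proof of Theorem 3

Both sides are entire, so it suffices to consider real $w$. Translating $Z$ and $T$ reduces this to $w=0$.

Condition on $h^\circ$ and on the component of $X$ orthogonal to $v$. Then $Z$ is fixed, and $T=m+g/|v|$ with $m$ fixed and $g=v\cdot X/|v|$ standard normal. Let $\varphi$ be the normal density. The sigmoid is analytic and bounded on each closed substrip of $|\operatorname{Im}s|<\pi$. For $|t|<\pi$, shifting the contour therefore gives

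$$\mathbb E_g\big[\sigma(T)e^{\mathrm it|v|g+t^2|v|^2/2}\big]=\int\sigma(m+g/|v|)\,\varphi(g-\mathrm it|v|)\,dg=\mathbb E_g\,\sigma(T+\mathrm it).$$

The poles at $\pm\mathrm i\pi$ are simple, hence locally integrable in the plane. We may thus average over $t$ inside the expectation. For real $s\neq0$, the geometric series for $\sigma$ give $\frac1{2\pi}\int_{-\pi}^\pi\sigma(s+\mathrm it)\,dt=\mathbf 1\{s>0\}$. Multiply by $Z$ and remove the conditioning. ∎

We will also use the identity

$$\Delta_vf(w):=f(w+\mathrm i\pi v)-f(w-\mathrm i\pi v)=2\pi\mathrm i\,\partial_vH_vf(w).\tag{9}$$

### B.2 Proof of Theorem 4

Since $Z_2\sigma'(T)=\partial_v(Z_2\sigma(T))$, Theorem 3 gives

$$H_v\overline F(w-tv)=\overline{Z_0}(w)+\overline{Z_1\mathbf 1\{T>t\}}(w)+\partial_v\overline{Z_2\mathbf 1\{T>t\}}(w).$$

Let $Z$ be moderate and $L\ge C(1+|w|)$. By (4), (6) and Cauchy–Schwarz, the transforms of $Z\mathbf 1\{T>L\}$ and $Z\mathbf 1\{T\le-L\}$ are at most $(Ne^{|w|^2})^Ce^{-L^2/C}$ within distance one of $w$. Cauchy's estimate gives the same bound for their derivatives at $w$.

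Choose $L=C(|w|+\sqrt{\log(N/\varepsilon)})$. Taking $t=L$ gives $\overline{Z_0}(w)$ within $\varepsilon$. Since $\partial_v\overline{Z_2}=0$, taking $t=-L$ gives $\overline{Z_0}(w)+\overline{Z_1}(w)$ within $\varepsilon$.

If $Z_2=0$, then

$$\int_{-L}^L\big(H_v\overline F(w-tv)-\overline{Z_0}(w)\big)\,dt-L\,\overline{Z_1}(w)=\overline{Z_1T_L}(w),$$

where $T_L$ is $T$ clipped to $[-L,L]$. The same tail bound applies to $Z_1(T-T_L)$.

All evaluations of $\overline F$ are at points of norm at most $C(|w|+\sqrt{\log(N/\varepsilon)})$. The total cost is therefore $(Ne^{|w|^2}/\varepsilon)^C$. ∎

## Appendix C. Proofs of Section 3.2

Index the $3k$ gates by $\alpha,\beta$, and let $\partial_\alpha$ be the derivative in $x$ along $v_\alpha$. Write $\alpha\not\sim\beta$ if the two gates belong to different units and neither is a reset gate. Otherwise write $\alpha\sim\beta$.

For a symmetric $d\times d$ matrix $Q$, put $Q_{\alpha\beta}=u_\alpha^\top Qu_\beta$ and $\mathcal Q=\langle Q,\nabla_x^2\rangle$. On the functions in (2) and (3), we have $\mathcal Q=\sum_{\alpha,\beta}Q_{\alpha\beta}\partial_\alpha\partial_\beta$. We first state five lemmas.

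**Lemma 2.** *There is $C_1\le K^{O(1)}$ with the following property. For $j\ne l$, each of the functions*

$$h_j\sigma''(R_j),\qquad h_j\sigma'''(R_j),\qquad h_jh_l\sigma''(R_j)\sigma''(R_l)$$

*has a transform of modulus at least $1/C$ at some real point of norm at most $C_1$.*

**Lemma 3 (No other relations).** *There is $D\le K^{O(1)}$ such that every $Q$ satisfies*

$$\|\mathcal QY\|_{\le D}\ge\frac{\theta^3}{\Lambda}\max_{\alpha\sim\beta}|Q_{\alpha\beta}|.$$

**Lemma 4 (Blocks).** *Let $E=E_1\oplus\dots\oplus E_k\subset\mathbb R^d$, with $\dim E_i\le2$. Suppose that a basis adapted to this sum, and its dual basis in $E$, have norms at most $C$. Let $\mathcal B\subset\mathrm{Sym}(E)$ consist of the forms under which distinct $E_i$ are orthogonal. If $E$ and $\mathcal B$ are computable, then with probability at least $1-\delta/4$ the $E_i$ are computable up to order.*

**Lemma 5 (Directions).** *Given $V_i$, the unordered pair of lines $\mathbb Rv_i^z$, $\mathbb Rv_i^h$ is computable.*

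**Lemma 6 (Lengths).** *Let $e$ be a computable unit vector. Let $T$ be a preactivation with $T(X+te)=T(X)+\lambda t$, where $1/K\le|\lambda|\le K$. Suppose $F=\ell\cdot X+Z_0+Z_1\sigma(T)$ is accessible, where $\ell$ is a fixed vector and $Z_0,Z_1$ are invariant along $e$. Suppose also that, for some $\omega\in[\theta,\Lambda]$ and some computable real $p$ with $|p|\le C$,*

$$|Z_1|\le\omega,\qquad \big|\overline{Z_1e^{T}}(p)\big|\ge\omega/\Lambda,\qquad\big|\overline{Z_1e^{-T}}(p)\big|\ge\omega/\Lambda.$$

*Then $|\lambda|$ is computable.*

### C.1 Proof of Theorem 5

Let $\mathcal H=\operatorname{span}\{u_\alpha u_\beta^\top+u_\beta u_\alpha^\top:\alpha\sim\beta\}$. The quadratic form $Q\mapsto\|\mathcal QY\|_{\le D}^2$ is computable from the derivatives of $\overline Y$ at zero of order at most $D+2$. It vanishes on $\mathcal H^\perp$, because $\partial_\alpha\partial_\beta Y=0$ when $\alpha\not\sim\beta$.

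For $Q\in\mathcal H$,

$$\|Q\|_{\mathrm F}^2=\sum_{\alpha\sim\beta}(v_\alpha^\top Qv_\beta)\,Q_{\alpha\beta}\le9k^2K^2\|Q\|_{\mathrm F}\max_{\alpha\sim\beta}|Q_{\alpha\beta}|.$$

By Lemma 3, the form is at least $N^{-C}\|Q\|_{\mathrm F}^2$ on $\mathcal H$. Hence $\mathcal H$ is computable.

We next take joint ranges. Let $(G_l)$ be an orthonormal basis of a computable space of symmetric matrices. The matrix $\sum_lG_l^2$ depends linearly on the projector onto that space, so it is computable. Its range is the sum of the ranges of the matrices in the space. Moreover, $e^\top(\sum_lG_l^2)e\ge|Ge|^2/\|G\|_{\mathrm F}^2$ for each nonzero $G$ in the space.

The joint range of $\mathcal H$ is $S$. A unit vector $e\in S$ equals $\sum_\alpha(u_\alpha\cdot e)v_\alpha$, so $|u_\alpha\cdot e|\ge1/(3kK)$ for some $\alpha$. Taking $G=u_\alpha u_\alpha^\top$ gives a gap of $N^{-C}$. Thus $S$ is computable, and so is

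$$\mathcal R=\mathrm{Sym}(S)\cap\mathcal H^\perp=\operatorname{span}\{v_\alpha v_\beta^\top+v_\beta v_\alpha^\top:\alpha\not\sim\beta\}.$$

Since $k\ge2$, the joint range of $\mathcal R$ is $V=\bigoplus_iV_i$. For a unit vector $e\in V$ we have $1=\sum_\alpha(u_\alpha\cdot e)(v_\alpha\cdot e)$, where the sum is over non-reset gates. So one of these gates has $|v_\alpha\cdot e|\ge1/(2kK)$. Choose $\beta\not\sim\alpha$ and $G=v_\alpha v_\beta^\top+v_\beta v_\alpha^\top$. Then $u_\beta^\top Ge=v_\alpha\cdot e$, which again gives a gap of $N^{-C}$.

Hence $V$ and $\mathcal B=\mathrm{Sym}(V)\cap\mathcal R^\perp$ are computable. The basis of $V$ dual to the $v_\alpha$ consists of the projections of the $u_\alpha$. Lemma 4 now gives the $V_i$. ∎

### C.2 Proof of Theorem 6

Lemma 5 gives unit vectors $e,\tilde e$ on the two lines. Let $T,\tilde T$ be the corresponding preactivations, with slopes $\lambda,\tilde\lambda$. Whichever of them is the update gate, (2) gives

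$$Y(X+\tilde e)-Y(X)=Z_0+2c_i\big(\sigma(\tilde T+\tilde\lambda)-\sigma(\tilde T)\big)\sigma(T),$$

with $Z_0$ invariant along $e$. The coefficient of $\sigma(T)$ has constant sign. By (6), Lemma 6 applies with $p=0$ and $\omega=2|c_i|$. We obtain $|\lambda|$, and likewise $|\tilde\lambda|$. This determines the set $\{\pm v_i^z,\pm v_i^h\}$.

For each of these four vectors, apply Theorem 4 to $Y$ to obtain its closed-gate part, using $\sigma(-T)=1-\sigma(T)$ for the negative signs. Compute the mean derivative of that part along the other dual vector.

For $+v_i^z$ the result is zero. For $-v_i^z$ its modulus is $2|c_i|\,\mathbb E\sigma'(B_i)$. For $\pm v_i^h$ its modulus is $|c_i|\,\mathbb E[\sigma'(A_i)(1\pm h_i)]$. The last three values are at least $\theta/\Lambda$, by (6) and the bound $1\pm h_i\ge2\sigma(A_i')\sigma(\pm B_i')$. This identifies $v_i^z$. ∎

### C.3 Proof of Lemma 2

Translate $X$ by $p_j+p_l$. By (8), the means of $h_j$ and $h_jh_l$ are then at least $1/2$. A further translation of $x$ by $-tv_j^r-t'v_l^r$ replaces $(R_j,R_l)$ by $(R_j-t,R_l-t')$ and leaves $h$ unchanged.

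For every real $\rho$, we have $\int t\,\sigma''(\rho-t)\,dt=1$ and $\int t^2\sigma'''(\rho-t)\,dt=2$. Integrating the three transforms against $t$, $t^2$ and $tt'$, respectively, therefore gives at least $1/2$. Here $t'=0$ in the first two cases.

By (6), the transforms are bounded by $\Lambda e^{-|t|-|t'|}$. So the region $|t|,|t'|\le C$ contributes at least $1/4$ to each integral. It contains the required point. ∎

### C.4 Proof of Lemma 3

Normalize the maximum to one. Choose a unit $i$ such that a maximal entry involves only reset gates and gates of unit $i$. Write $A=A_i$ and $B=B_i$. Index these two gates by $a,b$, and the reset gates by $j,l$.

Let $\mathcal D$ be any of the operators

$$1,\qquad W_{ij}^{-1}\partial_j,\qquad(W_{ij}W_{il})^{-1}\partial_j\partial_l\quad(j\ne l),$$

and put

$$F=\mathcal D\mathcal Q\big[\sigma'(A)\sigma'(B)\big]=(2c_i)^{-1}\mathcal D\,\partial_a\partial_b\,\mathcal QY.$$

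We have $\partial_j^mB=W_{ij}h_j\sigma^{(m)}(R_j)$ for $m\geq 1$, and $\partial_j\partial_lB=0$ for $j\ne l$. So each derivative $\partial_j$ in $\mathcal D$ does one of two things. It may create a new factor $W_{ij}$. Or it may select, from one of the sums in $\mathcal Q$, the term that already has this factor. In both cases the divisor in $\mathcal D$ cancels. Each remaining sum is controlled by $\sum_j|W_{ij}|\le\Lambda$. Hence

$$|F|\le\Lambda e^{-|A|-|B|}.\tag{10}$$

This bound does not involve $k$, $d$ or $\theta$.

Let $L\le C$ be chosen below. By (5) and (10), for a sufficiently large $D\le C$,

$$|\overline F(w)|\le\Lambda_1\theta^{-3}\|\mathcal QY\|_{\le D}+\tfrac12e^{-L}\qquad\text{for }|w|\le C_1+2KL,$$

where $\Lambda_1\le e^C$. Suppose, for a contradiction, that $\|\mathcal QY\|_{\le D}\le\theta^3e^{-L}/(2\Lambda_1)$. In the rest of this proof, $\Lambda$ does not depend on $L$.

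Fix a real $p$ with $|p|\le C_1$, and let $f(s,t)=\overline F(p-sv_a-tv_b)$. Then $|f|\le e^{-L}$ on $[-L,L]^2$. By (10) and (6), $|f|\le\Lambda e^{-|s|-|t|}$ everywhere.

The function $\sigma'$ is a symmetric probability density. For $P\in\{t,s^2,st,t^2\}$, this gives

$$\iint P(s,t)\,\sigma'(A-s)\sigma'(B-t)\,ds\,dt=P(A,B)+\text{const}.$$

Integrating $f$ against $P$ therefore yields

$$\big|\overline{\mathcal D\mathcal Q\,P(A,B)}(p)\big|\le\Lambda e^{-L/2}.\tag{11}$$

The transform in (11) is linear in the array $(Q_{\alpha\beta})$. By (10), it is at most $\Lambda$ times the largest entry of the array. So once a group of entries is known to be at most $\Lambda e^{-L/2}$, we may set the group to zero, and (11) persists with a larger $\Lambda$.

Put $g_j=W_{ij}h_j\sigma'(R_j)$. We have $\mathcal Q(A^2)=2Q_{aa}$ and $\mathcal QB=\sum_jQ_{jj}W_{ij}h_j\sigma''(R_j)$. When all the $Q_{jj}$ vanish,

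$$\mathcal Q(AB)=2Q_{ab}+2\sum_jQ_{aj}g_j,\qquad \mathcal Q(B^2)=2Q_{bb}+4\sum_jQ_{bj}g_j+2\sum_{j\ne l}Q_{jl}g_jg_l .$$

Each row of the following table assumes that the entries found in earlier rows have been set to zero.

| $P(A,B)$ | $\mathcal D$ | $\mathcal D\mathcal Q\,P(A,B)$ |
|---|---|---|
| $A^2$ | $1$ | $2Q_{aa}$ |
| $B$ | $W_{ij}^{-1}\partial_j$ | $Q_{jj}\,h_j\sigma'''(R_j)$ |
| $B^2$ | $(W_{ij}W_{il})^{-1}\partial_j\partial_l$ | $4Q_{jl}\,h_jh_l\sigma''(R_j)\sigma''(R_l)$ |
| $B^2$ | $W_{ij}^{-1}\partial_j$ | $4Q_{bj}\,h_j\sigma''(R_j)$ |
| $AB$ | $W_{ij}^{-1}\partial_j$ | $2Q_{aj}\,h_j\sigma''(R_j)$ |
| $B^2$ | $1$ | $2Q_{bb}$ |
| $AB$ | $1$ | $2Q_{ab}$ |

In each row, (11) and Lemma 2 bound the displayed entries by $\Lambda e^{-L/2}$. After seven rows we obtain $1\le\Lambda e^{-L/2}$. This is false for $L=2\log\Lambda+1$. ∎

### C.5 Proof of Lemma 4

Let $(e_\alpha)$ be the adapted basis and $(f_\alpha)$ its dual. Let $\Pi_i$ project $E$ onto $E_i$ along the other summands, so that $\|\Pi_i\|_{\mathrm F}\le C$. For an orthonormal basis $(G_l)$ of $\mathcal B$, consider the computable quadratic form

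$$\mathcal E(M)=\sum_l\|G_lM-M^\top G_l\|_{\mathrm F}^2$$

on linear maps $M:E\to E$. It vanishes on $\mathcal Z=\operatorname{span}(\Pi_i)$.

Write $M_{\alpha\beta}=f_\alpha^\top Me_\beta$, and for $\alpha\ne\beta$ evaluate $e_\alpha^\top(GM-M^\top G)e_\beta$. With $G=f_\alpha f_\alpha^\top$ this is $M_{\alpha\beta}$. With $\alpha,\beta$ in one block and $G=f_\alpha f_\beta^\top+f_\beta f_\alpha^\top$, it is $M_{\beta\beta}-M_{\alpha\alpha}$. All these numbers are therefore at most $C\sqrt{\mathcal E(M)}$ in modulus. It follows that $\operatorname{dist}(M,\mathcal Z)\le N^C\sqrt{\mathcal E(M)}$, so $\mathcal Z$ is computable.

Project a standard Gaussian matrix onto $\mathcal Z$, obtaining $M=\sum_it_i\Pi_i$. Each difference $t_i-t_j$ is Gaussian, with standard deviation at least $1/\|\Pi_i\|_{\mathrm F}$. With probability at least $1-\delta/4$, the $t_i$ are $N^{-C}$-separated and at most $N^C$ in modulus.

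On $E$ we have $(\zeta-M)^{-1}=\sum_i\Pi_i/(\zeta-t_i)$. The least singular value of $\zeta-M$ is thus within a factor $Ck$ of $\min_i|\zeta-t_i|$, so a scan over real $\zeta$ locates the $t_i$. Integrating the resolvent around each of them gives $\Pi_i$. The resolvent is at most $N^C$ on these contours, so the computation is stable. Finally, the nonzero singular values of a projection are at least one, so its range $E_i$ is computable. ∎

### C.6 Proof of Lemma 5

Drop the index $i$ from $A,B,c,h,u,v$. Let $g$ be the restriction of $\overline Y$ to the complex span of $V_i$. Use the coordinates $a(w)=u^z\cdot w$ and $b(w)=u^h\cdot w$. By (2),

$$g=\text{const}+c\,\overline{\sigma(A)(2\sigma(B)-1-h)}.$$

Consider pairs $v,\tilde v\in V_i$ of norm at most $2K$ that span a parallelogram of area at least $1/(2K^2)$. The true pair qualifies, with norms at most $K$ and area at least $1/K^2$. For $L\ge C$, define the *score* of a pair as

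$$\sup\big\{|\Delta_v\Delta_{\tilde v}g(p+\mathrm iq)|:\ p,q\in V_i,\ L/K\le|p|\le2KL,\ |q|\le\pi K\big\}.$$

*The true pair has a small score.* By (9) and two applications of Theorem 3,

$$\Delta_{v^z}\Delta_{v^h}g=-8\pi^2c\;\partial_{v^z}\partial_{v^h}\overline{\mathbf 1\{A>0\}\mathbf 1\{B>0\}}.$$

If $|p|\ge L/K$, then $|a(p)|$ or $|b(p)|$ is at least $L/(2K^2)$. Suppose it is $|a(p)|$; the other case is symmetric. If $a(p)<0$, then (4), (6) and Cauchy's estimate bound the expression by $\Lambda e^{-L^2/C}$. If $a(p)>0$, first replace $\mathbf 1\{A>0\}$ by $-\mathbf 1\{A\le0\}$. This does not change the derivative, and the same bound follows.

By (4), $g$ is $k\Lambda$-Lipschitz wherever the imaginary part is at most $C$. A grid search over $(v,\tilde v,p,q)$ therefore finds a pair with score at most $\Lambda e^{-L^2/C}$, at cost $(Ne^{L^2})^C$.

*A pair with a small score is nearly aligned.* Let $\phi(s)=\overline{\sigma(B)}(sv^h)$. When $\operatorname{Re}a(w)=L$ and $|\operatorname{Im}w|\le C$, Theorem 3, (4) and (6) give

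$$H_{v^z}g(w)=\text{const}+2c\,\phi(b(w))+O(\Lambda e^{-L^2/C}).$$

Average the score bound over $q=tv^z$, $|t|\le\pi$, at the point $p=Lv^z+sv^h$. By (9), this gives

$$|b(v)\,b(\tilde v)\,\psi''(s)|\le\Lambda\theta^{-1}e^{-L^2/C}\qquad\text{for }|s|\le L,$$

where $\psi(s)$ is the average of $\phi(s+\mathrm it\,b(v)+\mathrm it'b(\tilde v))$ over $t,t'\in[-\pi,\pi]$.

By (4) and (6), $|\psi(s)-\mathbf 1\{s>0\}|\le\Lambda e^{-|s|}$. So for some $m\le C$ we have $|\psi(3m)-2\psi(m)+\psi(-m)|\ge1/2$. Hence $|\psi''|\ge1/(8m^2)$ somewhere in $[-m,3m]$, and

$$|b(v)\,b(\tilde v)|\le\Lambda\theta^{-1}e^{-L^2/C}.$$

For $\operatorname{Re}b(w)=0$ and $|\operatorname{Im}w|\le C$, we similarly have

$$H_{v^h}g(w+Lv^h)-H_{v^h}g(w-Lv^h)=2c\,\overline{\sigma(A)}\big(a(w)v^z\big)+O(\Lambda e^{-L^2/C}).$$

The same argument then gives the same bound for $|a(v)\,a(\tilde v)|$.

The four coordinates are at most $2K^2$ in modulus, and the area condition gives $|a(v)b(\tilde v)-a(\tilde v)b(v)|\ge1/(2K^4)$. After possibly exchanging the vectors, $|a(v)|$ and $|b(\tilde v)|$ are therefore at least $1/C$. Hence $|b(v)|$ and $|a(\tilde v)|$ are at most $\Lambda\theta^{-1}e^{-L^2/C}$. Take $L=C\sqrt{\log(N/\varepsilon)}$. ∎

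### C.7 Proof of Lemma 6

Using $\sigma(T)=1-\sigma(-T)$, we may assume $\lambda>0$. Put $f(t)=\overline F(p+te)$ and

$$\chi(\tau)=\operatorname{Im}f''(-L+\mathrm i\tau),\qquad 0\le\tau\le\pi K.$$

The terms $\ell\cdot X$ and $Z_0$ do not contribute to $f''$.

Let $m=\overline{Z_1e^T}(p)$. Then $\overline{Z_1e^T}(p+te)=me^{\lambda t}$ for real $t$, and hence for complex $t$. Since $|\sigma(s)-e^s|\le e^{2s}$ for real $s$, (4), (6) and Cauchy's estimates give

$$\chi(\tau)=\lambda^2me^{-\lambda L}\big(\sin\lambda\tau+\rho(\tau)\big),\qquad|\rho'|\le\Lambda e^{-\lambda L}.$$

On $[\pi/(2K),\pi/\lambda]$ we have $\sin\lambda\tau\ge|\tau-\pi/\lambda|/C$. So for $L\ge C$, on this interval,

$$\frac{\theta e^{-KL}}{\Lambda}\,\Big|\tau-\frac\pi\lambda\Big|\le\big|\chi(\tau)-\chi(\pi/\lambda)\big|\le\Lambda\Big|\tau-\frac\pi\lambda\Big|.\tag{12}$$

The function $f$ is real on the real axis. By (9) and Theorem 3 with $v=e/\lambda$, the value $\chi(\pi/\lambda)$ is $\pi/\lambda$ times the third derivative of $t\mapsto\overline{Z_1\mathbf 1\{T>0\}}(p+te)$ at $t=-L$. By (4), (6) and Cauchy's estimate,

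$$|\chi(\pi/\lambda)|\le\eta:=\Lambda e^{-L^2/C}.$$

Scan upward from $\pi/(2K)$ in steps of $\eta/\Lambda$, computing $\chi$ within $\eta$. Stop at the first computed value of modulus at most $3\eta$. By the upper bound in (12), the scan stops no later than $\pi/\lambda$. By the lower bound, it stops within $5\eta\Lambda e^{KL}/\theta$ of $\pi/\lambda$. Take $L=C\sqrt{\log(N/\varepsilon)}$. ∎

## Appendix D. Proofs of Theorems 1 and 2

Assumption 3 implies Assumption 3′ with $K$ replaced by $O(K^4)$. Indeed, each coordinate of $h$ is $O(K^2)$-Lipschitz. Hence $A_i$ and $R_j$ are $O(K^3)$-Lipschitz, and $B_i$ is $O(K^4)$-Lipschitz. All the means are $O(K)$. It therefore suffices to prove Theorem 2.

Theorems 5 and 6 give the vectors $v_i^z$ and $\pm v_i^h$, in some order. Every choice of order and signs is correct for an equivalent network, with the starting states transformed accordingly. We work with that network.

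We repeatedly use the following *regression step*. If $F=u\cdot x+\gamma\cdot h+b$ is accessible and every $h_j$ is accessible, then $u,\gamma,b$ are computable. Indeed, $u$ is the gradient of $\overline F$ in its last $d$ variables, and by (7),

$$\gamma_j=\frac{\overline F((v_j^h,0))-\overline F(0)}{\kappa_j},\qquad b=\overline F(0)-\gamma\cdot\overline h(0).$$

**Step 1: the readout and the update gates.** Apply Theorem 4 to $Y$ along $v_i^z$. It makes

$$Z=-c_i(1+h_i)+2c_i\sigma(B_i)\qquad\text{and}\qquad ZA_i$$

accessible. Apply it to both of these functions along $v_i^h$. It makes $c_i(1+h_i)$, $c_i$, $c_iB_i$ and $c_iA_i$ accessible. Thus $c_i$ is computable, and $h_i,A_i,B_i$ are accessible. Regression on the $A_i$ gives $U_z,W_z,b_z$.

**Step 2: the reset directions.** By (3), $\mathcal QB_1=\sum_jQ_{jj}W_{1j}h_j\sigma''(R_j)$, where $j$ indexes the reset gates. Its derivative along $v_j^r$ is $Q_{jj}W_{1j}h_j\sigma'''(R_j)$. Lemma 2 and (5) therefore give, for some $D\le C$,

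$$\|\mathcal QB_1\|_{\le D}\ge\frac\theta\Lambda\max_j|Q_{jj}|.$$

The left side vanishes when all the $Q_{jj}$ do. As in Appendix C.1, it follows that $\mathcal B=\operatorname{span}_j\{u_j^r(u_j^r)^\top\}$ is computable, and so is its joint range $S_r=\operatorname{span}_j\{u_j^r\}$.

Let $\hat v_j$ be the projection of $v_j^r$ onto $S_r$. These vectors form the basis of $S_r$ dual to the $u_j^r$, and their norms lie in $[1/K,K]$. Lemma 4 gives the lines $\mathbb R\hat v_j$, in an unknown order.

**Step 3: matching reset gates to units.** Let $e$ be a unit vector on one of these lines, with unknown index $j$. Then

$$B_1(X+3Le)-2B_1(X+Le)+B_1(X-Le)=\pm W_{1j}h_j+O\big(|W_{1j}|e^{|R_j|-L/K}\big),$$

with a sign that depends only on $e$. Compare the transform of the left side at $(v_l^h,0)$ and at $0$. The difference has modulus $|W_{1j}|\big(\kappa_j\mathbf 1\{l=j\}+O(\Lambda e^{-L/K})\big)$. For a sufficiently large $L\le C$, it is largest at $l=j$, by a margin of $\theta/\Lambda$. This identifies $j$.

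**Step 4: the reset lengths.** Along $e$, the function $B_1$ has the form required by Lemma 6, with $T=R_j$ and $Z_1=W_{1j}h_j$. Take $\omega=|W_{1j}|$ and $p=p_j$.

To check the remaining hypothesis, translate by $p_j$ and condition on $h^\circ$. Gaussian concentration and Jensen's inequality give $\|e^{\pm R_j}\|_2\le e^{K^2}\mathbb Ee^{\pm R_j}$. By (8) and Cauchy–Schwarz,

$$\mathbb E[h_je^{\pm R_j}]\ge\tfrac34\,\mathbb Ee^{\pm R_j}\ge1/\Lambda .$$

Lemma 6 thus yields $s_j\hat v_j$, with an unknown sign $s_j\in\{\pm1\}$.

**Step 5: the candidate weights.** We have

$$\partial_{s_j\hat v_j}B_i=u_i^h\cdot s_j\hat v_j+s_jW_{ij}h_j\,\sigma'(s_jR_j).$$

Theorem 4 extracts the constant term. For $e\perp S_r$ we have $\partial_eB_i=u_i^h\cdot e$. Together these values determine $u_i^h$, so $\Gamma_i=B_i-u_i^h\cdot x$ is accessible.

Since $\sigma(R_j)=\mathbf 1\{s_j=-1\}+s_j\sigma(s_jR_j)$, Theorem 4 applies to $\Gamma_i$ along $s_j\hat v_j$. Its outputs $Z_1$, $\Gamma_i-Z_0$ and $Z_1T$ are

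$$s_jW_{ij}h_j,\qquad s_jW_{ij}h_j\,\sigma(s_jR_j),\qquad W_{ij}h_jR_j .$$

Regression on the first function gives $s_jW_{ij}$. Subtracting the second from $\Gamma_i$, for all $j$, leaves

$$b_{h,i}+\sum_{j:\,s_j=-1}W_{ij}h_j .$$

Regression on this function gives $b_{h,i}$. It also gives every sign $s_j$, because $|W_{ij}|\ge\theta$. We now know $U_h,W_h,b_h$, and $h_jR_j$ is accessible.

**Step 6: the reset weights.** Write

$$h_jR_j=h_j\,\rho_j+(W_r)_{jj}h_j^2,\qquad \rho_j=u_j^r\cdot x+b_{r,j}+\sum_{l\ne j}(W_r)_{jl}h_l .$$

The function $\rho_j$ is invariant along $(v_j^z,0)$ and $(v_j^h,0)$, and

$$h_j=h_j^\circ+\sigma(A_j')\big(2\sigma(B_j')-1-h_j^\circ\big).$$

So $h_jR_j$ is quadratic in $\sigma(A_j')$. Open that gate using Theorem 4. The result is quadratic in $\sigma(B_j')$. Opening and closing this second gate makes both $(W_r)_{jj}+\rho_j$ and $(W_r)_{jj}-\rho_j$ accessible. Their sum gives $(W_r)_{jj}$. Regression on their difference gives $u_j^r$, $b_{r,j}$ and the rest of row $j$ of $W_r$.

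**Conclusion.** After halving $U_h,W_h,b_h$, we have every parameter within $\varepsilon$ at total cost $(N/\varepsilon)^C$, for every permitted $\mu$. In particular, each requested value $\overline Y(w)$ and its precision $\eta$ satisfy $e^{|w|^2}/\eta\le(N/\varepsilon)^C$.

Lemma 1 supplies all these values from $(N/\varepsilon)^C$ episodes, with $\mu$ the empirical law of the starting states. Its guarantee is uniform in $w$, so the requests may be adaptive. It fails with probability at most $\delta/2$. The two uses of Lemma 4 draw randomness independent of the data, and each fails with probability at most $\delta/4$. ∎
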